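# Worst-Case Sample Complexity of Matching Real Demonstrations in Differentially Private In-Context Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much private data Differentially Private In-Context Learning (DP-ICL) needs to come within $\gamma$ of the accuracy of $n$ real demonstrations. We consider binary classification of inputs with $T$ tokens from a vocabulary $\mathcal V$, in the worst case over language models that perform Bayesian inference on a latent concept. Let $D=T\log|\mathcal V|$. For $\varepsilon\le1$, $\gamma\le1/500$, and $D$ at least a large constant times $\log(n/\gamma)$,
$$\Theta\left(n\cdot\min\left\{\frac1\delta,\ \frac{D}{\gamma^2}+\frac{D}{\gamma\varepsilon}\right\}\right)$$
private demonstrations are necessary and sufficient under $(\varepsilon,\delta)$-DP. The upper bound uses standard mechanisms and exponential time. Our main contribution is the lower bound, which applies to every method that releases a DP predictor, and hence to every refinement of Plausible Token Amplification. It persists for mixtures of hidden Markov models with arbitrarily large divergence between concepts. For $\gamma=1/10$ and $1\le\varepsilon\le D-2\log(4n)-20$, we also obtain the tight rate $\Theta(n\min\{1/\delta,\,D-\varepsilon\})$.

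## 1. Introduction

In In-Context Learning (ICL), a Large Language Model (LLM) labels a query after reading a few labeled demonstrations. When these are sensitive, one can replace them with synthetic demonstrations generated under Differential Privacy (DP) (Dwork et al., 2006; Tang et al., 2024). The synthetic prompt can then answer any number of queries at no further privacy cost. Its quality is usually judged against a prompt of randomly drawn real demonstrations.

Yamasaki et al. (2025) analyzed this approach by viewing ICL as implicit Bayesian inference (Xie et al., 2022). They gave a sufficient condition for inferring the ground-truth concept, in which a divergence between concepts must exceed a threshold that grows with $T$ and $\log|\mathcal V|$. The condition suggests two remedies: (i) limiting the vocabulary and (ii) enlarging the divergence. Their Plausible Token Amplification (PTA) combines both and approaches the accuracy of real demonstrations on several benchmarks.

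A sufficient condition for one noise model does not show how far such remedies can go. The factors $T$ and $\log|\mathcal V|$ might be artifacts of adding noise token by token. This is plausible because approximate DP often removes logarithmic dependence on the domain size. We show that both factors are unavoidable when the goal is to match real demonstrations. Our contributions are the following.

**Tight sample complexity (Section 3):** In the range stated in the abstract, Theorem 1 determines the joint dependence on $n,T,|\mathcal V|,\gamma,\varepsilon$ and $\delta$ up to absolute constants. If $\varepsilon\ge\gamma$ and $|\mathcal V|$ is at least a fixed polynomial in $nT/\gamma$, the lower bound holds even when tokens are independent given the label.

**Large privacy budgets (Section 3):** At $\gamma=1/10$, Theorem 2 shows that raising $\varepsilon$ from $1$ to $D/2$ saves only a constant factor, provided $D$ is large compared with $\log(4n)$.

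**A hard family of concepts (Section 4):** We construct concepts in which demonstrations carry keys that help decode one another's labels. Given too little data, any competitive predictor narrows some key down to a short list, which DP forbids.

It is known that tasks learnable from few examples can be hard to learn privately. Appendix B discusses those results and the techniques we build on.

## 2. Preliminaries

### 2.1. DP-ICL

A demonstration is a pair $O=(x,y)\in\mathcal V^T\times\{\pm1\}$. Logarithms are natural and $D=T\log|\mathcal V|$. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal M(\mathcal D)\in E]\le e^\varepsilon\Pr[\mathcal M(\mathcal D')\in E]+\delta$$
for all events $E$ and all datasets that differ in one record. Throughout, $\varepsilon>0$, $\delta\in[0,1]$ and $1/0=\infty$.

A *DP learner* is an $(\varepsilon,\delta)$-DP mechanism that receives $m$ i.i.d. demonstrations and outputs a function $g:\mathcal V^T\to[-1,1]$, where $g(x)$ is the mean of the predicted label. It may know the LLM completely and use unlimited computation. DP learners include DP fine-tuning and all DP generators of synthetic prompts, whatever the prompt length.

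### 2.2. Bayesian analysis of ICL

**Problem setting.** A *Bayesian LLM* consists of a finite concept set $\Theta$, a positive prior $p(\theta)$, and a distribution $p_\theta$ on demonstrations for each concept. Given a prompt $S=(O_1,\dots,O_n)$, it predicts
$$g_S(x)\in\arg\max_{y\in\{\pm1\}}\sum_\theta p(\theta)\,p_\theta(x,y)\prod_{i=1}^np_\theta(O_i),$$
with a fixed rule for ties. Define
$$\mathrm{acc}_\theta(g)=\tfrac12+\tfrac12\mathbb E_{p_\theta}[y\,g(x)],\qquad A_n(\theta)=\mathbb E_{S\sim p_\theta^n}\,\mathrm{acc}_\theta(g_S).$$
Thus $A_n$ corresponds to the non-private reference (R0) of Yamasaki et al. (2025). *Average accuracy* means expected accuracy when $\theta$ is drawn from the prior. The LLM maximizes it among all rules that see only $(S,x)$.

**Definition 1** (Sample complexity). Let $m^*$ be the least $m$ with the following property. For every Bayesian LLM, some $(\varepsilon,\delta)$-DP mechanism maps $m$ i.i.d. demonstrations from $p_\theta$ to a prompt $\tilde S$ of $n$ demonstrations such that
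$$\mathbb E\,\mathrm{acc}_\theta(g_{\tilde S})\ge A_n(\theta)-\gamma\qquad\text{for every }\theta\in\Theta.$$

**The hidden Markov setting.** Xie et al. (2022) and Yamasaki et al. (2025) take each concept to be the transition matrix of a Hidden Markov Model (HMM), with a delimiter between demonstrations. For finite $\Theta$ and ground truth $\theta^*$, their Assumptions 1–4 are:

1. Delimiter states always emit the delimiter, and other states never do.
2. Transitions into a delimiter state have probability above $c_1>0$ under $\theta^*$ and below $c_2$ under other concepts. Its start probability lies in $[c_3,c_4]$.
3. $\theta^*\in\Theta$.
4. All transition and start probabilities under $\theta^*$ are positive, every token can be emitted, and the prior is positive.

Xie et al. show that the posterior concentrates as $n\to\infty$ if, for every $\theta\ne\theta^*$,
$$D_{\rm KL}(p_{\theta^*}\|p_\theta)>C^{\rm delim}:=2\log(c_2/c_1)+\log(c_4/c_3).$$
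This is the form their condition takes when the prompt and pre-training start distributions agree. PTA aims to enlarge the left-hand side.

## 3. Sample complexity of DP-ICL

We start with the upper bound, which combines randomized response (Warner, 1965) with the generic private learner (McSherry & Talwar, 2007; Kasiviswanathan et al., 2011). Proofs omitted from the main text appear in Appendix C.

**Proposition 1** (Upper bound). *Let $\gamma\in(0,1)$ and $\Delta=\log(1+4ne^{D-\varepsilon}/\gamma)$. Then*
$$m^*\le\min\left\{\left\lceil\frac n\delta\right\rceil,\ n+\left\lceil\frac{8n\Delta}{\gamma^2}+\frac{8n\Delta}{\gamma\varepsilon}\right\rceil\right\}.$$
*If $\varepsilon\ge D+\log(4n/\gamma)$, then $m^*\le n$.*

The first term comes from publishing $n$ random records, which offers those records no protection. The second comes from a search over prompts under pure DP. Our main result says that no method improves on the better of the two by more than a constant factor.

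**Theorem 1** (Tight sample complexity). *There is an absolute constant $C$ such that the following holds. If $\varepsilon\le1$, $0<\gamma\le1/500$ and $D\ge C\log(n/\gamma)$, then*
$$m^*=\Theta\left(n\cdot\min\left\{\frac1\delta,\ \frac{D}{\gamma^2}+\frac{D}{\gamma\varepsilon}\right\}\right).$$
*The lower bound holds for all DP learners, even for average accuracy. If also $\varepsilon\ge\gamma$ and $\log|\mathcal V|\ge C\log(nT/\gamma)$, it holds for an LLM in which, under every concept, the $T$ tokens are independent given the label.*

Experiments often use $\varepsilon>1$. A different construction covers this regime.

**Theorem 2** (Large privacy budgets). *Suppose $s=\lfloor(D-\varepsilon-\log(4n))/5\rfloor\ge1$. There is a Bayesian LLM with the following properties.*

*(i) If $n=1$, then $A_1(\theta)=1$ for every $\theta$. Every DP learner with $m\le s$ has average accuracy at most $\frac12+\frac m2(\delta+2^{2-s})$.*

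*(ii) For any $n$, real demonstrations have average accuracy at least $0.81$. Every DP learner with $m\le\frac n{10}\min\{1/\delta,s\}$ has average accuracy at most $0.7$.*

*Consequently, for $\gamma=1/10$ and $1\le\varepsilon\le D-2\log(4n)-20$,*
$$m^*=\Theta\big(n\cdot\min\{1/\delta,\ D-\varepsilon\}\big).$$

For example, take $T=100$, $|\mathcal V|=32{,}000$, $\varepsilon=8$ and $\delta=10^{-5}$. One real demonstration gives 100% accuracy, while every DP learner with 205 demonstrations stays below 50.2%.

Both lower bounds extend to the setting in which PTA was derived.

**Proposition 2** (Realization by HMMs). *The lower bounds of Theorems 1 and 2 hold, with an arbitrarily small change in the accuracies, for mixtures of HMMs that satisfy Assumptions 1–4. Their vocabulary consists of $\mathcal V$, two labels and a delimiter. One can simultaneously make $C^{\rm delim}$ arbitrarily small and $\min_{\theta\ne\theta^*}D_{\rm KL}(p_{\theta^*}\|p_\theta)$ arbitrarily large for every $\theta^*$.*

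These results limit both remedies in the worst case. (i) The factor $\log|\mathcal V|$ is set by the vocabulary of the private data, so limiting the generator's vocabulary cannot remove it. (ii) A large divergence between concepts does not reduce the required amount of data. There is no conflict with the condition of Yamasaki et al., which concerns concentration as $n\to\infty$. Our bounds concern accuracy at a fixed $n$.

## 4. Proposed construction

### 4.1. Keys and masks

Split the input into $B\in\{1,T\}$ blocks of equal length, and assume $D/B\ge C\log(nB/\gamma)$. Set
$$d=\left\lfloor\frac{D}{16B\log2}\right\rfloor,\qquad R=\left\lfloor\frac{Bd}{(500\gamma)^2}\right\rfloor,\qquad\beta=\sqrt{\frac{Bd}R},\qquad c=10^{-5}.$$
Then $500\gamma\le\beta\le1$ and $R=\Theta(D/\gamma^2)$. Let $L$ be either $R$ or $\lceil BR/\beta\rceil$. Since $R,L\le2B^2d/\gamma^3$, a sufficiently large $C$ ensures
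$$2n2^{8d}\le|\mathcal V|^{T/B},\qquad BR2^{-d}\le c\beta,\qquad nB(R^2+L^2)2^{-7d}\le c\beta.\tag{1}$$

Let $\mathbb F$ be the field with $2^{7d}$ elements. For a *key* $k\in\mathbb F$ and a *seed* $u\in\mathbb F\setminus\{0\}$, let $v(k,u)\in\{\pm1\}^d$ be the first $d$ coordinates of $ku$ in a fixed basis over $\mathbb F_2$, written as signs.

**The prior.** A concept has $Bn$ independent *groups*, indexed by $(b,j)\in[B]\times[n]$. Each group has $R$ *slots* holding i.i.d. uniform keys $k_1,\dots,k_R$. It also has $L$ *masks* $(u,\xi)$, which are i.i.d. given the keys. To draw a mask, choose a uniform seed $u$ and then independent signs $\xi_1,\dots,\xi_d$ with
$$\mathbb E\,\xi_a=\frac12\sin\left(\frac1{\sqrt R}\sum_{i=1}^Rv_a(k_i,u)\right).\tag{2}$$

**The demonstrations.** Given the concept, draw a uniform label $y$. Independently for each block $b$, draw a uniform $j\in[n]$ and, with equal probability, write one of the following:

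- a *key block* $(j,k)$, where $k$ is the key in a uniform slot of group $(b,j)$;
- a *masked block* $(j,u,y\xi)$, where $(u,\xi)$ is a uniformly chosen mask of group $(b,j)$.

By (1), a block can be encoded in $T/B$ tokens. We call the selected group indices, block types, slots and mask indices the *choices* of the demonstration. They are independent of the concept and the label.

Each mask is weakly correlated with every key of its group, so one key helps predict labels. However, a mask reveals only $O(d/R)$ nats about any one key. A key therefore remains unpredictable after about $R$ masks have been seen.

### 4.2. Accuracy of real and private demonstrations

**Lemma 1.** *With $n$ real demonstrations, the LLM has average accuracy at least $\frac12+\frac\beta{120}$.*

**Lemma 2.** *Suppose $\varepsilon\le1$, $\delta m\le cn$, and one of the following holds:*

*(a) $L=\lceil BR/\beta\rceil$ and $m\le cnR$;*

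*(b) $B=1$, $L=R$ and $m\le cnR\beta/\varepsilon$.*

*Then every DP learner has average accuracy at most $\frac12+\frac\beta{240}$.*

*Proof of Theorem 1.* Proposition 1 gives the upper bound, since $\Delta\le D+\log(5n/\gamma)=O(D)$.

For the lower bound, condition the prior on each group having distinct keys and distinct seeds, which is needed only for Proposition 2. By (1), this event fails with probability at most $c\beta$. Conditioning therefore changes the average accuracy of any fixed rule by at most $c\beta$. Lemmas 1 and 2 leave a gap of at least
$$\beta/240-2c\beta>\beta/250\ge2\gamma.$$

With $B=1$, case (a) gives $m^*=\Omega(n\min\{1/\delta,D/\gamma^2\})$ and case (b) gives $m^*=\Omega(n\min\{1/\delta,D/(\gamma\varepsilon)\})$. The larger of these has the claimed order. If $\varepsilon\ge\gamma$, case (a) suffices. Under the stated condition on $|\mathcal V|$ we may then take $B=T$, which makes the tokens independent given the label. ∎

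## 5. Conclusion

In the parameter ranges above, we determined the worst-case amount of private data needed to match real demonstrations. At small constant $\gamma$, constant $\varepsilon$ and $\delta\le1/D$, each real demonstration costs $\Theta(T\log|\mathcal V|)$ private ones. A better guarantee for PTA or any successor must use structure beyond Bayesian inference, the HMM assumptions and the divergence between concepts.

## Impact statement

This work is theoretical. Its lower bounds use constructed tasks and do not imply that DP-ICL performs poorly on natural text.

## A. Limitations and future work

First, the constants in Theorem 1 are not optimized, and the search in Proposition 1 takes exponential time. We do not claim that PTA attains the optimal rate. Second, for large $\varepsilon$ we determine the rate only at constant $\gamma$. Third, for conditionally independent tokens we prove a matching lower bound only for a large vocabulary and $\varepsilon\ge\gamma$.

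## B. Related works

**(i) DP-ICL methods.** Tang et al. (2024), Gao et al. (2025) and Yamasaki et al. (2025) release synthetic prompts, so our lower bounds apply to them. Methods that spend privacy on each query (Wu et al., 2024) release no predictor and fall outside our model. Afzali et al. (2026) give private samplers whose cost is governed by learning the whole distribution in total variation. That can take far more data than few-shot prediction needs.

**(ii) Separations between private and non-private learning.** Brown et al. (2021) showed that learning clusters from single examples can require memorizing those examples. Our $n$ groups play the role of their clusters. For tasks learnable from one $D$-dimensional example, Feldman et al. (2025) prove that a learner with $m$ examples memorizes $\tilde\Omega(D/m)$ bits. At constant $\varepsilon$ and small $\delta$, a DP learner memorizes $O(m)$ bits, so this trade-off yields $m=\tilde\Omega(\sqrt D)$. Our tasks require $\Omega(D)$, which is optimal.

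The closest qualitative result is arXiv:2612.36889, which gives a partial concept class of Littlestone dimension one that is not privately learnable. We claim no novelty for the existence of such an unbounded separation. Our comparison is with that qualitative statement, and we make no claim about the rate its proof yields at constant parameters. Our contribution is the matching joint rate, including small $\gamma$, small $\varepsilon$, the full range of $\delta$, and budgets $\varepsilon$ of order $D$.

Stemmer & Tsfadia (2026) and Dharangutte & Sanyal (2026) give recent lower bounds for private PAC learning, where the benchmark is a hypothesis class. Steinke & Ullman (2017) prove tight bounds for private selection using records with one bit per candidate. That would make demonstrations exponentially long in our setting.

**(iii) Proof techniques.** The idea that a useful decoder exposes a key is traitor tracing (Chor et al., 1994). Dwork et al. (2009) connected it to DP, and Bun & Zhandry (2016) adapted it to computational lower bounds for private learning. Our key-by-key hybrid follows this tradition (Boneh et al., 2006), and Theorem 2 resembles linear-algebraic tracing (Boneh & Franklin, 1999). Dinur et al. (2023) used leakage-resilient encryption for space lower bounds under DP. Here the smooth superposition (2) produces the tight dependence on $\gamma$, and Step 3 of Appendix C.4 produces the tight dependence on $\delta$.

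## C. Missing proofs

### C.1. Technical facts and lemmas

We use three standard facts.

**(F1)** Suppose two datasets differ in $N$ records. The output laws $P,P'$ of a DP mechanism satisfy $P(E)\le e^{\varepsilon N}(P'(E)+N\delta)$ and $d_{\rm TV}(P,P')\le N(\varepsilon+\delta)$.

**(F2)** Two random signs with means $\nu,\nu'\in[-\frac12,\frac12]$ satisfy $D_{\rm KL}\le\chi^2\le\frac43(\nu-\nu')^2$.

**(F3)** If $N$ is binomial with mean $\mu$ and $\lambda\ge0$, then $\mathbb Ee^{\lambda N}\le e^{\mu(e^\lambda-1)}$ and $\mathbb E[Ne^{\lambda N}]\le\mu e^\lambda e^{\mu(e^\lambda-1)}$.

For a fixed seed and a uniform key, $v(k,u)$ is uniform. For fixed $k\ne k'$ and a uniform seed, $(k+k')u$ is uniform on $\mathbb F\setminus\{0\}$. Hence
$$\Pr_u[v(k,u)=v(k',u)]\le2^{-d},\qquad\mathbb E_u[v_a(k,u)v_a(k',u)]\le0.\tag{3}$$
The next statement is a form of the leftover hash lemma (Impagliazzo et al., 1989).

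**Lemma 3.** *Let $\psi$ take values in $[-1,1]$, and let $v'$ be uniform on $\{\pm1\}^d$. At most $2^{3d}$ keys satisfy*
$$\mathbb E_u\psi(u,v(k,u))>\mathbb E_{u,v'}\psi(u,v')+2^{-d}.$$

*Proof.* Suppose the set $\Lambda$ of such keys is nonempty. Let $P_u$ be the law of $v(k,u)$ for uniform $k\in\Lambda$. By (3),
$$\mathbb E_u\chi^2(P_u\|{\rm Unif})\le2^d\left(|\Lambda|^{-1}+2^{-d}\right)-1=2^d/|\Lambda|.$$
Therefore $2^{-d}<\mathbb E_u\|P_u-{\rm Unif}\|_1\le\sqrt{2^d/|\Lambda|}$. ∎

### C.2. Proof of Proposition 1

Publishing $n$ records chosen uniformly without replacement from $m\ge n/\delta$ is $(0,\delta)$-DP. Its expected accuracy is $A_n(\theta)$.

For the other bound, put $Q=\min\{2e^D,\lceil\gamma e^\varepsilon/(2n)\rceil\}$. Partition the $2e^D$ possible demonstrations into $Q$ nonempty cells, each of size at most $\lceil2e^D/Q\rceil\le e^\Delta$.

For each of the first $n$ records, report its cell with probability $e^\varepsilon/(e^\varepsilon+Q-1)$, and otherwise report a uniformly chosen other cell. This is $\varepsilon$-DP. All reports are correct with probability at least $1-\gamma/2$.

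Let $\mathcal S$ be the product of the reported cells, so $\log|\mathcal S|\le n\Delta$. When all reports are correct, $\mathcal S$ contains the real prompt. Thus
$$\mathbb E\max_{S\in\mathcal S}\mathrm{acc}_\theta(g_S)\ge A_n(\theta)-\gamma/2.$$
If $\varepsilon\ge D+\log(4n/\gamma)$, the cells are singletons and we are done.

Otherwise, let $\hat a(S)$ be the empirical accuracy of $g_S$ on the remaining $m'$ records. Select $S\in\mathcal S$ with probability proportional to $\exp(\varepsilon m'\hat a(S)/2)$. Each record enters only one stage, so the whole mechanism is $\varepsilon$-DP.

The selection has entropy at most $n\Delta$, so its expected score is at least $\max_S\hat a(S)-2n\Delta/(\varepsilon m')$. Given $\mathcal S$, we have $\mathbb E\max_S\hat a(S)\ge\max_S\mathrm{acc}_\theta(g_S)$, and Hoeffding's maximal inequality gives
$$\mathbb E\max_S\big(\hat a(S)-\mathrm{acc}_\theta(g_S)\big)\le\sqrt{n\Delta/(2m')}.$$
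Both losses are at most $\gamma/4$ for the stated sample size. ∎

### C.3. Proof of Lemma 1

By Bayes optimality, it suffices to exhibit one rule with $\mathbb E[y\,g(x)]\ge\beta/60$.

For each masked block $(j,u,w)$ of the query, look for a key of the same group in the prompt. If there is one, take the first such key $k$ and collect the $d$ votes $v_a(k,u)w_a$. Predict a label whose mean is $\sin(t\cdot\text{sum of votes})$, where $t=1/\sqrt{Bd}$.

The number $r\le Bd$ of votes depends only on the choices, and
$$\mathbb Er=\frac{Bd}2\left(1-\left(1-\frac1{2n}\right)^n\right)\ge0.196\,Bd.$$
Condition on the choices and seeds. Each block of the query uses a different group, and for its seed $u$ the vectors $v(k_i,u)$ are independent and uniform. The votes multiplied by $y$ are therefore i.i.d. signs. By (2), their mean is
$$\rho=\tfrac12\sin(R^{-1/2})\cos^{R-1}(R^{-1/2})\in\left[\frac{0.21}{\sqrt R},\frac{0.5}{\sqrt R}\right].$$
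Here we used $\sin z\ge0.84z$ and $\cos^qz\ge1-qz^2/2$ for $z\in[0,1]$ and integers $q\ge0$.

The conditional correlation with $y$ is
$$\operatorname{Im}(\cos t+\mathrm i\rho\sin t)^r=|\cos t+\mathrm i\rho\sin t|^r\sin(r\phi),\qquad\phi=\arctan(\rho\tan t).$$
Concavity of $\arctan$ and $\tan t\le1.6t$ give $\rho t\le\phi\le1.6\rho t$. Hence $r\phi\le0.8\beta\le1$. The modulus factor is at least $\cos^rt\ge1/2$, so the correlation is at least $0.42\,r\rho t$. Averaging gives at least $0.42\cdot0.196\cdot0.21\,\beta\ge\beta/60$. ∎

### C.4. Proof of Lemma 2

Fix the choices of the query. We show $\mathbb E[y\,g(x)]\le\beta/120$ for each such fixing.

Call a slot *active* if its group supplies a masked block of the query. There are at most $BR$ active slots. Keys displayed in the query belong to other blocks, so their slots are not active.

**Step 1: fresh masks.** In the private dataset only, replace each mask used by the query with an independent copy drawn given the keys. This changes at most $Bm/(2nL)$ records in expectation. By (F1), it changes $\mathbb E[y\,g(x)]$ by at most
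$$\frac{(\varepsilon+\delta)Bm}{nL}\le2c\beta.\tag{4}$$
In case (a), the inequality follows from $\varepsilon+\delta\le2$. In case (b), it follows from $\varepsilon m/(nR)\le c\beta$ and $\delta m/(nR)\le c/R\le c\beta$.

Exchanging the originals with their copies, we may now assume that the dataset has its original law and the query uses fresh masks.

**Step 2: one key at a time.** Fix $g$ and all keys. For a set $K$ of active slots, define a modified query as follows. In (2), replace $v(k_i,u)$ with an independent uniform vector $v_i'$ for every active slot $i\notin K$. Let $\operatorname{cor}(K)$ be the expectation of $y\,g(x)$ for this query.

For $K=\emptyset$, symmetry makes the vectors $\xi$ uniform and independent of each other and of the seeds. Then $x$ is independent of $y$, so $\operatorname{cor}(\emptyset)=0$.

Start with $K=\emptyset$ and visit the active slots in a fixed order. *Flag* slot $i$ if
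$$\operatorname{cor}(K\cup\{i\})>\operatorname{cor}(K)+2^{-d},$$
and otherwise add it to $K$. The final set satisfies
$$\operatorname{cor}(K)\le BR2^{-d}\le c\beta.\tag{5}$$

When visiting $i$, let $\psi(u,v')$ be the expectation of $y\,g(x)$ given the seed $u$ of its block and $v_i'=v'$. The two quantities being compared are $\mathbb E_u\psi(u,v(k_i,u))$ and $\mathbb E_{u,v'}\psi(u,v')$. By Lemma 3, slot $i$ is flagged exactly when $k_i$ belongs to a set $\Lambda_i$ of size at most $2^{3d}$. This set depends only on $g$, the displayed keys and the keys in earlier slots.

**Step 3: the effect of flagged keys.** Let $F$ be the set of flagged slots and $F_b$ its part in block $b$. These sets do not depend on the fresh seeds. Suppose the keys in each group are distinct, which by (1) fails with probability at most $c\beta$.

Compare the query that uses all real keys with the query defined by the final $K$. Given the label, seeds and replacement vectors, the mask signs are independent in both. The two means of coordinate $a$ in block $b$ differ by at most
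$$\frac1{2\sqrt R}\left|\sum_{i\in F_b}\big(v_a(k_i,u_b)-v'_{i,a}\big)\right|.$$
By (3), the sum has second moment at most $2|F_b|$. By (F2), the chain rule and data processing, the KL divergence between the two queries is at most $2d|F|/(3R)$. Pinsker's inequality gives
$$\operatorname{cor}(K\cup F)\le\operatorname{cor}(K)+\sqrt{\frac{4d|F|}{3R}}.\tag{6}$$

**Step 4: few keys are flagged.** Fix an active slot $i$ and condition on the choices of the private records. Let $N$ be the number of records that display slot $i$. Let $\ell$ be the number of distinct mask indices of its group that the records use. Consider the event $k_i\in\Lambda_i$ in three experiments.

- $P_0$ is its probability in the actual experiment.
- $P_1$ is its probability after the $N$ records are replaced with a fixed demonstration.
- $P_2$ is its probability when, in addition, the $\ell$ masks are drawn with term $i$ deleted from the sum in (2).

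The rule that computes $\Lambda_i$ is the same in all three.

In the last experiment, $k_i$ is independent of the dataset and the other keys, and hence of $\Lambda_i$. Thus $P_2\le2^{3d}/2^{7d}=2^{-4d}$.

Deleting term $i$ changes the means of $d\ell$ conditionally independent signs, each by at most $1/(2\sqrt R)$. By (F2), the likelihood ratio between the last two experiments has second moment at most $(1+\frac1{3R})^{d\ell}$. Cauchy–Schwarz gives $P_1\le2^{-2d}e^{d\ell/(6R)}$. Applying (F1) for each fixed concept and averaging,
$$P_0\le2^{-2d}e^{\varepsilon N}e^{d\ell/(6R)}+\delta Ne^{\varepsilon N}.\tag{7}$$

We now average over the choices. The count $N$ is binomial with mean $\mu=m/(2nR)$, and $\varepsilon\mu\le c$ in both cases. Since $\varepsilon\le1$, (F3) gives $\mathbb Ee^{2\varepsilon N}\le2$ and $\mathbb E[Ne^{\varepsilon N}]\le3\mu$.

We also have $\mathbb Ee^{d\ell/(3R)}\le e^{d/2}$. In case (b), this holds because $\ell\le L=R$. In case (a), $\ell$ is at most a binomial variable with mean $m/(2n)\le R$. We then apply (F3) and $e^z-1\le1.5z$ with $z=d/(3R)\le1/3$.

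Applying Cauchy–Schwarz to (7) yields
$$\Pr[i\in F]\le2^{-2d}\sqrt2\,e^{d/4}+3\delta\mu\le2^{-d}+\frac{3\delta m}{2nR}\le\frac{3c}R.$$
Hence $\mathbb E|F|\le3cB$. By Jensen's inequality, the square root in (6) has expectation at most $2\sqrt c\,\beta$. Adding (4), (5) and the probability of a repeated key,
$$\mathbb E[y\,g(x)]\le(4c+2\sqrt c)\,\beta<\beta/120.\qquad∎$$

### C.5. Proof of Theorem 2

In this proof, $d=\lfloor(D-\log n)/\log4\rfloor$ and $W=\mathbb F_2^{2d}$. Then $[n]\times W$ embeds in $\mathcal V^T$. Since $7\log2<5$, the definition of $s$ gives
$$e^\varepsilon2^{7s}\le2^{2d},\qquad\text{and in particular}\qquad2s\le d.\tag{8}$$

Let $\omega$ be a nondegenerate alternating bilinear form on $W$, and put $\chi(z,x)=(-1)^{\omega(z,x)}$. Orthogonal complements are taken with respect to $\omega$. A *Lagrangian* is a $d$-dimensional subspace on which $\omega$ vanishes.

**One group.** Independently draw a uniform Lagrangian $\mathcal L$, a uniform $a\in W$ and a uniform sign $\kappa$. A demonstration has $x$ uniform on $a+\mathcal L$ and $y=\kappa\chi(a,x)$. Any two demonstrations satisfy $\omega(x+a,x'+a)=0$, so
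$$y'=y\,\chi(x,x').\tag{9}$$
One real demonstration therefore determines the label of every query.

We claim that a DP learner with $r\le s$ demonstrations satisfies
$$\mathbb E[y\,g(x)]\le r(\delta+2^{2-s}).\tag{10}$$
For $r=0$, this holds because $\kappa$ is uniform. Assume $r\ge1$.

*The law of the next input.* Condition on the $r$ demonstrations and let $U=\operatorname{span}\{x_i+x_1\}$, so $\dim U\le s-1$. The labels carry no information on $a+\mathcal L$, since $y_1$ is an independent uniform sign and (9) determines the rest. Thus $\mathcal L$ is uniform among the Lagrangians containing $U$, all of which lie in $U^\perp$.

By Witt's extension theorem, every form-preserving linear isomorphism between subspaces of $W$ extends to $W$. The isometries fixing $U$ pointwise therefore act transitively on $U^\perp\setminus U$. It follows that the next input is uniform on $x_1+U$ with probability $2^{\dim U-d}$, and is otherwise uniform on $x_1+(U^\perp\setminus U)$. In particular:

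- its law is within $2^{s-1-d}$ of uniform on $x_1+U^\perp$ in total variation;
- it lies in the affine hull $x_1+U$ with probability at most $2^{-s}$;
- it equals any given point outside that hull with probability at most $2^{s-2d}$.

*A short list.* Put $\hat g(z)=\mathbb E_{x\in W}[g(x)\chi(z,x)]$ and $\Lambda=\{z:|\hat g(z)|>2^{-2s}\}$. Parseval's identity gives $|\Lambda|\le2^{4s}$.

The uniform law on $x_1+U^\perp$ has density $\sum_{w\in U}\chi(w,x+x_1)$ relative to the uniform law on $W$. Under this law, with labels given by (9), the correlation of $g$ is
$$y_1\sum_{w\in U}\chi(w,x_1)\,\hat g(x_1+w).$$
If $\Lambda$ misses $x_1+U$, the true conditional correlation is therefore at most $2^{-s}+2^{s-d}\le2^{1-s}$.

Otherwise, $\Lambda$ contains the sum of an odd number of the inputs. Some $x_i$ then belongs to
$$\Lambda+\operatorname{span}\{x_{i'}:i'\ne i\},$$
a set of size at most $2^{5s}$. Let $E_i$ be the event that $x_i$ belongs to this set but not to the affine hull of the other inputs.

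If record $i$ is replaced with a fixed demonstration, then $g$ is independent of $x_i$ given the other records. By exchangeability and the third property above, $E_i$ then has probability at most $2^{6s-2d}$. This also holds for $r=1$, since $x_1$ is uniform on $W$. In the actual experiment, DP and (8) give
$$\Pr[E_i]\le e^\varepsilon2^{6s-2d}+\delta\le2^{-s}+\delta.$$
Each $x_i$ lies in the affine hull of the others with probability at most $2^{-s}$. A union bound gives $\mathbb E[y\,g(x)]\le2^{1-s}+r(2^{1-s}+\delta)$. This proves (10) and part (i).

**Several groups.** Take $n$ independent copies of the construction. Each demonstration selects a uniform copy $j$ and has input $(j,x)$. Use (9) whenever the prompt contains the query's group, and guess otherwise. This rule has accuracy at least $1-1/(2e)>0.81$, so the LLM does too on average.

For a DP learner, condition on the group indices of the records, and let $r_j$ be the number in group $j$. The other groups are independent of group $j$ and can be treated as the learner's internal randomness. Use (10) if $r_j\le s$, and the trivial bound $1\le r_j/s$ otherwise. Since $2^{2-s}\le2/s$, the overall correlation is at most
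$$\frac1n\sum_jr_j\left(\delta+\frac3s\right)=\frac mn\left(\delta+\frac3s\right)\le0.4.$$
This proves part (ii).

Finally, if $D-\varepsilon\ge2\log(4n)+20$, then $s\ge(D-\varepsilon)/10$. At $\gamma=1/10$ we also have $\Delta=O(D-\varepsilon)$, so Proposition 1 gives the matching upper bound for $\varepsilon\ge1$. ∎

### C.6. Proof of Proposition 2

In both constructions, merge concepts that have the same distribution. For Theorem 1, use the conditioned prior from its proof. All the distributions $p_\theta$ then have supports of equal size, and each is determined by its support. Hence, for $\theta\ne\theta^*$, some demonstration $O$ has $p_{\theta^*}(O)>0=p_\theta(O)$.

The hidden states are the nonempty prefixes of demonstrations, together with one delimiter state. A prefix emits its last symbol, so emissions do not depend on the concept.

Define a transition matrix $M_\theta$ as follows. From a proper prefix, append a symbol according to the conditional law under $p_\theta$, or arbitrarily if the prefix has probability zero. From a complete demonstration or the delimiter, start a new demonstration according to $p_\theta$.

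Now perturb every row. Follow $M_\theta$ with probability $1-2\eta$, move to a uniform non-delimiter state with probability $\eta$, and move to the delimiter with probability $\eta$. Use the delimiter's row as the start distribution for both pre-training and prompts.

Assumptions 1–4 hold with $c_3=c_4=\eta$ and any $0<c_1<\eta<c_2$. Thus $C^{\rm delim}$ can be arbitrarily small.

Let $p_\theta^\eta$ be the law of the first $T+1$ symbols, so $d_{\rm TV}(p_\theta^\eta,p_\theta)\le2(T+1)\eta$. Each delimiter has probability $\eta$ and resets the chain. A prompt followed by $(x,y)$ therefore has likelihood
$$\eta^n\,p_\theta^\eta(x,y)\prod_{i=1}^np_\theta^\eta(O_i).$$
So choosing the likelier label under the HMM mixture is exactly the Bayes rule for $(p_\theta^\eta)$.

By coupling and Bayes optimality, the average accuracy of real demonstrations falls by at most $2(n+1)(T+1)\eta$. A DP learner remains DP when restricted to well-formed demonstrations, so the bound on its accuracy rises by at most $2(m+1)(T+1)\eta$. Both changes vanish as $\eta\to0$.

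Finally, $p_{\theta^*}^\eta(O)\to p_{\theta^*}(O)>0$ while $p_\theta^\eta(O)\to0$. Data processing gives $D_{\rm KL}(p_{\theta^*}^\eta\|p_\theta^\eta)\to\infty$ for each of the finitely many pairs. ∎
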